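# Sharp moderate-deviation ranges for stochastic gradient Langevin averages with a half-step normalizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the relative Gaussian tail approximation extends for self-normalized, bias-corrected averages of stochastic gradient Langevin dynamics with step $\eta$ and observation time $T=m\eta$. For a strongly dissipative drift and additive noise, Sun obtained the radius $r=o(\eta^{-2/3}[\log(1/\eta)]^{-1/6})$. We allow a weakly dissipative drift and state-dependent noise. In this larger class, Sun's statistic has Gaussian tails on $[0,r]$ when

$$r/\sqrt T\to0,\qquad r\eta^2\sqrt T\to0,\qquad \eta r^3/\sqrt T\to0,$$

which permits $r=o(\eta^{-3/4})$. Replacing its variance density by a half-step energy removes the third condition and permits $r=o(\eta^{-1})$. The numerator is unchanged and the oracle sample count remains polynomial. A signed-root statistic built from exact one-step quantities needs only the first condition, so its radius is not limited by the step size. In each case the conditions are also necessary for the approximation to hold throughout the model class.

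The proof combines Feynman–Kac estimates that are uniform in $\eta$ with an explicit approximate eigenfunction. It gives finite-sample expansions that identify the bias and skewness factors, without logarithmic losses.

**Keywords.** Stochastic gradient Langevin dynamics, Cramér-type moderate deviations, self-normalization, Feynman–Kac operator, signed root.

## Contents

1. Introduction
2. Model and main results
3. One-step expansions and the half-step cancellation
4. Feynman–Kac estimates uniform in the step size
5. A comparison at a random boundary
6. The trajectory statistics
7. Computable centers and normalizers
8. Examples and scope

## 1 Introduction

A self-normalized average is usually built by estimating the conditional variance of a martingale as accurately as possible. For a Langevin recursion this does not give the best tails. The martingale has a conditional third cumulant of order $\eta$ per unit time, which multiplies the tail at level $z$ by a factor of the form $\exp(c\eta z^3/\sqrt T)$. We show that a deliberate change of order $\eta$ in the variance density cancels this factor.

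For the Euler–Maruyama scheme with $m=\lfloor\eta^{-2}\rfloor$, Lu, Tan and Xu [LTX22] proved a relative Gaussian approximation up to $o(\eta^{-1/6})$. Fan, Hu and Xu [FHX24] extended it to $o(\eta^{-1/4})$. Dai, Fan and Lu [DFL26] treated stochastic gradient Langevin dynamics (SGLD) with Lipschitz observables and $m=o(\eta^{-2})$. Jirak [Jir26] obtained the optimal relative error $O((1+z^3)/\sqrt n)$ for a fixed weakly dependent sequence with deterministic normalization, with applications to Langevin diffusions.

The closest result is Sun's Theorem 2.3 in [Sun26b]. It corrects the average and its variance to first order, and computes both corrections from gradient samples. It assumes strong dissipativity, state-independent noise that is bounded plus Gaussian, and $r^4\log(T+e)/T\to0$. As reported there, the companion paper [Sun26a] allows weak dissipativity and state-dependent noise but needs $r^2\eta\to0$.

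Our main result, Theorem 2.3, covers weakly dissipative drifts and state-dependent noise with the following ranges.

| Statistic | Quantities that must tend to zero | Attainable radius |
|---|---|---|
| $\widehat W^+$, in [Sun26b] | $r^4\log(T+e)/T,\ \ r\eta^2\sqrt T$ | $o(\eta^{-2/3}[\log(1/\eta)]^{-1/6})$ |
| $\widehat W^+$, here | $r/\sqrt T,\ \ r\eta^2\sqrt T,\ \ \eta r^3/\sqrt T$ | $o(\eta^{-3/4})$ |
| half-step $\widehat W^\circ$ | $r/\sqrt T,\ \ r\eta^2\sqrt T$ | $o(\eta^{-1})$ |
| signed root $\widehat W^\star$ | $r/\sqrt T$ | unrestricted |

The last three rows are sharp over the model class. Theorem 6.2 gives the corresponding finite-sample expansions.

We use the spectral method for additive functionals, under a multiplicative drift condition of the kind studied by Kontoyiannis and Meyn [KM05]. Ferré and Stoltz [FS19] used approximate eigenfunctions to expand discretized Feynman–Kac eigenvalues in the time step. The half-step cancellation reflects Shardlow's observation [Sha06] that the additive-noise Euler scheme has a first modified equation that is again a diffusion. Writing a self-normalized boundary as an infimum of linear boundaries follows Shao [Sha97], and signed roots are classical in saddlepoint approximation [LR80]. From [Sun26b] we take the Poisson bounds and oracle routines stated as (P) and (O) below.

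Sections 3–6 prove the tail expansions. Section 7 passes to computed statistics, and Section 8 proves necessity.

## 2 Model and main results

Fix $d\in\mathbb N$, $\delta>0$ and $x_0\in\mathbb R^d$. Let $\tilde b(x,\zeta)=b(x)+Z(x,\zeta)$ be jointly measurable, and consider

$$X_{k+1}=X_k+\eta\,\tilde b(X_k,\zeta_{k+1})+\sqrt{\eta\delta}\,\xi_{k+1},\qquad X_0=x_0,\qquad T=m\eta. \tag{1}$$

Here $(\zeta_k)$ and $(\xi_k)$ are independent i.i.d. sequences, and $\xi_k\sim N(0,I_d)$. The first assumption is Assumption 2.1 of [Sun26b].

**Assumption 2.1 (Smooth dissipative model).** The noise is centered, with covariance $\Sigma(x)=\sigma_0(x)\sigma_0(x)^\top$. The functions $b,\sigma_0\in C^6$ have bounded derivatives of orders one to six. The observable $h\in C^5$ is nonconstant and has bounded derivatives of orders one to five. For some $K_1>0$ and $K_2\ge0$,

$$\langle b(x)-b(y),x-y\rangle\le-K_1|x-y|^2+K_2 .$$

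These constants, and bounds for $|b(0)|$ and $\|\sigma_0(0)\|_{\rm HS}$, are known.

**Assumption 2.2 (Sub-Gaussian envelope).** For known $\kappa,K>0$ and a measurable $Y=Y(x,\zeta)\ge0$,

$$|Z(x,\zeta)|\le K|x|+Y,\qquad x\cdot\tilde b(x,\zeta)\le-\kappa|x|^2+Y^2,\qquad \sup_x\mathbb E e^{Y^2/K^2}\le2. \tag{2}$$

Given Assumption 2.1, condition (2) holds in the following two cases.

- The noise $Z(x,\zeta)$ is sub-Gaussian uniformly in $x$. Take $Y=C(1+|Z|)$ and use Young's inequality. This case contains the trajectory class of [Sun26b].
- The maps $\tilde b(\cdot,\zeta)$ are Lipschitz and weakly dissipative with common constants, as in [DFL26], and $\tilde b(0,\zeta)$ is sub-Gaussian. Take $Y=C(1+|\tilde b(0,\zeta)|)$. The noise may then grow linearly in $x$.

Throughout, $0<\eta\le\eta_0$ for a sufficiently small $\eta_0$. Constants $c,C,\eta_0,T_0$ may depend on the model, including $h$ and $x_0$. They do not depend on $\eta$, $m$ or the deviation level. Write $P$ for the kernel of (1), $\overline\Phi=1-\Phi$ for the normal tail, and

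$$q(x)=1+|x|^2,\qquad \bar u_m=\frac1m\sum_{k<m}u(X_k),\qquad S_m(u)=T\bar u_m.$$

The modified diffusion has generator $L_\eta=b\cdot\nabla+\frac12(\delta I+\eta\Sigma):D^2$. We use the following result.

**(P)** [Sun26b, Lemmas A.1–A.3]. Under Assumption 2.1, for $0\le\eta\le\eta_0$ this diffusion has a unique invariant law $\pi_\eta$ with finite first moment. With $\theta_\eta=\pi_\eta h$, there is a unique Lipschitz $f_\eta\in C^6$ such that $L_\eta f_\eta=h-\theta_\eta$ and $f_\eta(0)=0$. Its derivatives of orders one to six have known bounds independent of $\eta$. Moreover, $f_\eta\to f_0$ in $C^2_{\rm loc}$.

Abbreviate $f=f_\eta$, $g=\nabla f$, $H=D^2f$ and $\ell=Hb+\frac\delta2\nabla\Delta f$. The centered, bias-corrected observable of [Sun26b] is

$$a=h-\theta_\eta+\eta\mathcal A_2f,\qquad \mathcal A_2u=\tfrac12D^2u[b,b]+\tfrac\delta2\,b\cdot\nabla\Delta u+\tfrac{\delta^2}8\Delta^2u. \tag{3}$$

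Sun's energy $e^+$ and the half-step energy $e^\circ$ are

$$e^+=\delta|g+\eta\ell|^2+\eta g^\top\Sigma g+\tfrac{\eta\delta^2}2\|H\|_{\rm HS}^2,\qquad e^\circ=\delta\big|g+\tfrac\eta2\ell\big|^2+\eta g^\top\Sigma g. \tag{4}$$

For $\diamond\in\{+,\circ\}$, put $W^\diamond=\sqrt T\,\bar a_m/\sqrt{\bar e^\diamond_m}$, with the value zero if the denominator vanishes.

The third statistic replaces the first-order corrections by exact one-step quantities:

$$a^\star=\frac{Pf-f}\eta=h-\theta_\eta+\Big(\frac{Pf-f}\eta-L_\eta f\Big),\qquad \psi^\star(x,\mu)=\frac1\eta\log\mathbb E_xe^{-\mu\{f(X_1)-Pf(x)\}}, \tag{5}$$

$$W^\star=\operatorname{sgn}(\bar a^\star_m)\Big\{2T\sup_{|\mu|\le1}\big(\mu\bar a^\star_m-\bar\psi^\star_m(\mu)\big)\Big\}^{1/2}. \tag{6}$$

### 2.1 Sampling access and the computed statistics

We keep the access model of [Sun26b]. An algorithm may request fresh samples of $\tilde b(x,\zeta)$ at any state, draw Gaussian vectors, evaluate $h$ to any accuracy, and use the known constants.

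Fix $0<\beta<1/2$ and $e_a,p\in(0,1)$. Section 7 constructs numbers $\widehat H_m$ and $\widehat E_m^\diamond>0$ with the following property. Given any trajectory with $\bar e_m^\diamond\ge3\beta$, with conditional probability at least $1-p$ no failure is flagged and

$$|\widehat H_m-\theta_\eta-\bar a_m|\le2\eta e_a,\qquad |\widehat E^\diamond_m/\bar e^\diamond_m-1|\le\beta. \tag{7}$$

It also constructs a number $\widehat H^\star_m$ and a function $\widehat\psi\ge0$ with $\widehat\psi(0)=0$. Given any trajectory, with conditional probability at least $1-p$ no failure is flagged and

$$T|\widehat H^\star_m-\theta_\eta-\bar a^\star_m|\le\beta,\qquad T|\widehat\psi(\mu)-\bar\psi^\star_m(\mu)|\le\beta|\mu|\quad(|\mu|\le1). \tag{8}$$

Set $\widehat W^\diamond=\sqrt T(\widehat H_m-\theta_\eta)/(\widehat E_m^\diamond)^{1/2}$. Define $\widehat W^\star$ by substituting $\widehat H^\star_m-\theta_\eta$ and $\widehat\psi$ in (6).

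The tail results use only (7) and (8). The outputs in [Sun26b] satisfy (7) with $\diamond=+$ and $p=p_E+p_a$, by Corollary 9.1 and Lemma 9.4 there. Thus $\widehat W^+$ may be taken to be exactly the statistic of that paper.

**Theorem 2.3 (Sharp ranges from gradient samples).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\eta\downarrow0$, $T\to\infty$ and $r\to\infty$, with*

$$r^2\beta\to0,\qquad r\eta\sqrt T\,e_a\to0,\qquad p/\overline\Phi(r)\to0. \tag{9}$$

*Consider the conditions*

$$\text{(C1)}\ \ r/\sqrt T\to0,\qquad \text{(C2)}\ \ r\eta^2\sqrt T\to0,\qquad \text{(C3)}\ \ \eta r^3/\sqrt T\to0.$$

*For both signs, the limit*

$$\sup_{0\le z\le r}\left|\frac{\mathbb P(\pm\widehat W>z)}{\overline\Phi(z)}-1\right|\longrightarrow0 \tag{10}$$

*holds in each of the following cases:*

1. *$\widehat W=\widehat W^+$, under (C1), (C2) and (C3);*
2. *$\widehat W=\widehat W^\circ$, under (C1) and (C2);*
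3. *$\widehat W=\widehat W^\star$, under (C1) alone. Here it suffices that $\eta\le\eta_0$.*

*Non-strict tails obey the same limit, and failure is flagged with probability $o(\overline\Phi(r))$. All three algorithms terminate. In cases 1 and 2 the number of oracle samples is at most $m$ times a fixed polynomial in $1+\max_{k<m}|X_k|$, $\beta^{-1}$, $e_a^{-1}$ and $\log(1/p)$.*

*Conversely, fix one of the three statistics and a parameter sequence satisfying (9). If (10) holds for every model satisfying Assumptions 2.1 and 2.2, then the conditions listed for that statistic hold.*

Sufficiency is proved in Section 7.3 and necessity in Section 8.2.

**Corollary 2.4 (Admissible radii and observation times).** *Let $r=r_\eta\to\infty$. There is a schedule satisfying (C1)–(C3) if and only if $r=o(\eta^{-3/4})$, and then $m\asymp\eta^{-7/2}$ works. There is a schedule satisfying (C1)–(C2) if and only if $r=o(\eta^{-1})$, and then $m\asymp\eta^{-3}$ works. Every radius admits a schedule satisfying (C1).*

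*Proof.* The quantities in (C2) and (C3) have product $r^4\eta^3$, and those in (C1) and (C2) have product $r^2\eta^2$. This proves necessity. For sufficiency take $T\asymp\eta^{-5/2}$, $T\asymp\eta^{-2}$ and $T\asymp r^3$, respectively. □

## 3 One-step expansions and the half-step cancellation

### 3.1 A multiplicative drift bound and a weak expansion

**Lemma 3.1 (One-step bounds).** *There are $\gamma,c_0,C_0>0$ such that $V(x)=e^{\gamma|x|^2}$ satisfies*

$$PV\le e^{\eta(C_0-c_0q)}V. \tag{11}$$

*For the chain started at $x$, with $\Xi=1+Y+|\xi_1|$,*

$$|X_1-x|\le C\eta|x|+C\sqrt\eta\,\Xi,\qquad \mathbb E_xe^{c\Xi^2}\le C,\qquad \mathbb E|\tilde b(x,\zeta)|^2\le Cq(x). \tag{12}$$

*Proof.* The bounds (12) follow from (2) and the linear growth of $b$. For small $\eta_0$, (2) also gives

$$|x+\eta\tilde b|^2\le(1-\kappa\eta)|x|^2+\eta(1+3Y^2).$$

Take $\gamma=\kappa/(4\delta)$. Gaussian integration gives

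$$\mathbb Ee^{\gamma|y+\sqrt{\eta\delta}\xi|^2}=(1-\kappa\eta/2)^{-d/2}\exp\{\gamma|y|^2/(1-\kappa\eta/2)\}.$$

Put $y=x+\eta\tilde b$. Now use $(1-\kappa\eta)/(1-\kappa\eta/2)\le1-\kappa\eta/2$ and Jensen's bound $\mathbb Ee^{6\gamma\eta Y^2}\le2^{6\gamma\eta K^2}$. □

In this section $O_*(t)$ denotes a function bounded in modulus by $Ct\exp(C|x|+C\eta|x|^2)$. Such a function is at most $CtV$ once $\eta_0$ is small.

**Lemma 3.2 (Weak expansion).** *Let $u\in C^6$ be complex-valued, with $\|D^ju(y)\|\le Ae^{C|y|}$ for $1\le j\le6$. Then*

$$Pu=u+\eta L_\eta u+\eta^2\mathcal A_2u+O_*(A\eta^3).$$

*If $u\in C^4$ and the bounds hold for $1\le j\le4$, then $Pu=u+\eta L_0u+O_*(A\eta^2)$.*

*Proof.* Expand $u$ at $x$ to degree five in $\eta\tilde b+\sqrt{\eta\delta}\xi$. By (12), the expected remainder is $O_*(A\eta^3)$. Terms with an odd number of Gaussian factors have mean zero. A term with $i$ factors $\tilde b$ and $2j$ Gaussian factors has mean $O_*(A\eta^{i+j})$. The terms with $1\le i+j\le2$ add up to

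$$\eta b\cdot\nabla u+\tfrac{\eta\delta}2\Delta u+\tfrac{\eta^2}2(bb^\top+\Sigma):D^2u+\tfrac{\eta^2\delta}2b\cdot\nabla\Delta u+\tfrac{\eta^2\delta^2}8\Delta^2u .$$

This proves the first formula. For the second, expand to degree three. □

### 3.2 Approximate eigenfunctions

For a function $G$, write $P_Gu=e^{\eta G}Pu$. For complex $|\lambda|\le1$, put

$$G^\diamond_\lambda=\lambda a-\tfrac12\lambda^2e^\diamond,\qquad w=|g|^2,\qquad F_\lambda=e^{-\lambda f},\qquad F^\circ_\lambda=F_\lambda\big(1-\tfrac14\eta\delta\lambda^2w\big).$$

**Proposition 3.3 (Half-step cancellation).** *Uniformly for $|\lambda|\le1$,*

$$P_{G^+_\lambda}F_\lambda=F_\lambda\big(1-\tfrac12\eta^2\delta^2\lambda^3H[g,g]\big)+O_*(|\lambda|\eta^3), \tag{13}$$

$$P_{G^\circ_\lambda}F^\circ_\lambda=F^\circ_\lambda+O_*(|\lambda|\eta^3). \tag{14}$$

*Proof.* We omit the subscript $\lambda$. Fix $x$, and let $L^x=b(x)\cdot\nabla+\frac\delta2\Delta$ have frozen coefficients. Then $\mathcal A_2u(x)=\frac12(L^x)^2u(x)$. With $M=-\lambda L^xf+\frac\delta2\lambda^2w$,

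$$L^xF=FM,\qquad (L^x)^2F=F\,(M^2+L^xM-\lambda\delta\,g\cdot\nabla M).$$

At the point $x$,

$$L^xM=-2\lambda\mathcal A_2f+\tfrac\delta2\lambda^2L_0w,\qquad \nabla M=-\lambda\ell+\delta\lambda^2Hg,\qquad L_0w=2g\cdot\ell+\delta\|H\|_{\rm HS}^2 .$$

Also $L_\eta F/F=-\lambda(h-\theta_\eta)+\frac12\lambda^2(\delta w+\eta g^\top\Sigma g)$. Apply Lemma 3.2 with $A=C|\lambda|$ and collect terms using (3) and (4):

$$\frac{PF}F=1-\eta G^++\tfrac12\eta^2M^2-\tfrac12\eta^2\delta^2\lambda^3H[g,g]+O_*(|\lambda|\eta^3).$$

We have $|G^+|\le C|\lambda|q$ and $M=-G^++O_*(|\lambda|\eta)$. The first three terms therefore equal $e^{-\eta G^+}+O_*(|\lambda|\eta^3)$. Multiplication by $e^{\eta G^+}F$ proves (13).

The formula for $L_0w$ shows that

$$e^+-e^\circ=\tfrac12\eta\delta L_0w+\tfrac34\eta^2\delta|\ell|^2 .$$

Multiplying (13) by $e^{\eta(G^\circ-G^+)}$ gives

$$P_{G^\circ}F=F+\tfrac14\eta^2\delta\lambda^2F\,\{L_0w-2\lambda\delta H[g,g]\}+O_*(|\lambda|\eta^3). \tag{15}$$

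Next apply the second part of Lemma 3.2 to $Fw$. Since $L_0F+G^\circ F=O_*(\eta)$ and $\nabla F\cdot\nabla w=-2\lambda FH[g,g]$,

$$P_{G^\circ}(Fw)=Fw+\eta F\,\{L_0w-2\lambda\delta H[g,g]\}+O_*(\eta^2). \tag{16}$$

Subtracting $\frac14\eta\delta\lambda^2$ times (16) from (15) proves (14). □

## 4 Feynman–Kac estimates uniform in the step size

Let $\mathcal B$ and $\mathcal Q$ be the Banach spaces of complex Borel functions with norms $\|u\|_V=\sup|u|/V$ and $\|G\|_q=\sup|G|/q$. Operator norms refer to $\mathcal B$.

### 4.1 Mixing over unit time

**Lemma 4.1 (Uniform ergodicity).** *The kernel $P$ has a unique invariant law $\rho=\rho_\eta$. With $\Pi u=\rho(u)\mathbf 1$,*

$$\rho(V)\le C,\qquad \|P^k-\Pi\|\le Ce^{-ck\eta}. \tag{17}$$

*For every fixed ball $\mathcal U$, $\inf_{\eta\le\eta_0}\rho_\eta(\mathcal U)>0$.*

*Proof.* Let $\varphi_s$ be the $N(0,sI)$ density. By Jensen's inequality and (12), the transition density satisfies

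$$p_1(x,y)=\mathbb E\varphi_{\eta\delta}(y-x-\eta\tilde b)\ge\varphi_{\eta\delta}(y-x)\exp\{b(x)\cdot(y-x)/\delta-C\eta q(x)\}.$$

Put $n=\lceil1/\eta\rceil$ and let $|x|,|y|\le R$. Let $(B_k)_{k\le n}$ be the Gaussian random-walk bridge from $x$ to $y$ with step covariance $\eta\delta I$. A second use of Jensen's inequality gives

$$p_n(x,y)\ge\varphi_{n\eta\delta}(y-x)\exp\sum_{k<n}\mathbb E\{b(B_k)\cdot(B_{k+1}-B_k)/\delta-C\eta q(B_k)\}.$$

The bridge satisfies

$$\mathbb E(B_{k+1}-B_k\mid B_k)=\frac{y-B_k}{n-k},\qquad \mathbb E|y-B_k|^2\le C_R\frac{n-k}n,\qquad \mathbb Eq(B_k)\le C_R.$$

By Cauchy–Schwarz, the exponent is at least $-C_R-C_R\sum_{k<n}\{n(n-k)\}^{-1/2}$. The last sum is at most two. Hence $p_n(x,y)\ge c_R>0$ for $|x|,|y|\le R$, uniformly in $\eta$.

Separating the set $\{C_0-c_0q\le-2\}$ from its bounded complement in (11) gives $PV\le(1-\eta)V+C\eta$. Thus $P^kV\le(1-\eta)^kV+C$.

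We use Harris' theorem in the following form [HM11, Theorems 1.2 and 1.3]. Suppose a kernel satisfies $\mathcal PV\le\gamma'V+K'$ with $\gamma'<1$. Suppose also that $\mathcal P(x,\cdot)\ge\alpha\nu$ on $\{V\le R'\}$, for a probability $\nu$, some $\alpha>0$ and some $R'>2K'/(1-\gamma')$. Then it converges geometrically in the $V$-norm to a unique invariant law, with constants depending only on $\gamma',K',R',\alpha$.

Apply this to $P^n$. Its invariant law is $P$-invariant by uniqueness, and (17) follows. For the last assertion choose a ball containing $\mathcal U$ with $\rho$-mass at least $1/2$, and use $\rho=\rho P^n$ and the lower bound on $p_n$. □

### 4.2 The generating function and its tilts

**Proposition 4.2 (Uniform analytic representation).** *There is $\epsilon_0>0$ with the following property. On $\{\|G\|_q<2\epsilon_0\}$ there are holomorphic maps $\Lambda(G)\in\mathbb C$, $\mathcal R_m(G)\in\mathbb C$ and $\nu_G\in\mathcal B^*$, all bounded by $C$, such that*

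$$\mathbb Ee^{S_m(G)}=e^{T\Lambda(G)+\mathcal R_m(G)},\qquad \nu_G(P_Gu)=e^{\eta\Lambda(G)}\nu_G(u). \tag{18}$$

*Moreover $\Lambda(0)=\mathcal R_m(0)=0$, $\nu_0=\rho$ and $D\Lambda(0)[u]=\rho(u)$. For real $G$, both $\Lambda(G)$ and $\mathcal R_m(G)$ are real.*

By Cauchy's estimates, the first three derivatives of these maps are bounded by $C$ on $\{\|G\|_q\le\epsilon_0\}$.

*Proof.* By (11), $\|P_G\|\le e^{C_0\eta}$ when $\|G\|_q<c_0$. The $j$th term of $P_G=\sum_j(\eta G)^jP/j!$ has norm at most $e^{C_0\eta}(\|G\|_q/c_0)^j$. Hence $G\mapsto P_G$ is holomorphic on this ball.

Choose $n_*$ with $1\le n_*\eta\le C$ and $\|P^{n_*}-\Pi\|\le1/4$. Put $\mathcal K_G=P_G^{n_*}$. Then $\|\mathcal K_G\|\le C$, and the Schwarz lemma gives $\|\mathcal K_G-\mathcal K_0\|\le C\|G\|_q$. The resolvent

$$(s-\mathcal K_0)^{-1}=(s-1)^{-1}\Pi+\{s-(\mathcal K_0-\Pi)\}^{-1}(I-\Pi)$$

is uniformly bounded on $\{|s|\ge1/2,\ |s-1|\ge1/4\}$. By a Neumann series, so is the resolvent of $\mathcal K_G$ for $G$ in a fixed smaller ball.

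The Riesz projection $\Pi_G$ for the circle $|s-1|=1/4$ is therefore holomorphic and uniformly bounded. It has rank one by continuity. Its eigenvalue $\alpha_G$ is holomorphic, with $|\alpha_G-1|<1/4$. Integration over $|s|=1/2$ gives $\|\mathcal K_G^j(I-\Pi_G)\|\le C2^{-j}$. Consequently $\|\alpha_G^{-j}\mathcal K_G^j\|\le C$ for all $j$.

Define $\Lambda(G)=(n_*\eta)^{-1}\operatorname{Log}\alpha_G$ and $\nu_G=\rho\circ\Pi_G$. Since $P_G$ commutes with $\Pi_G$, we have $\Pi_GP_G=\alpha'_G\Pi_G$ for a continuous scalar $\alpha'_G$. The product $\alpha'_Ge^{-\eta\Lambda(G)}$ is an $n_*$th root of unity and equals one at $G=0$. It is therefore identically one, which proves the second identity in (18).

Writing $m=jn_*+i$ with $0\le i<n_*$ shows that

$$e^{-T\Lambda(G)}\mathbb Ee^{S_m(G)}=e^{-T\Lambda(G)}P_G^m\mathbf 1(x_0)$$

is uniformly bounded. It is holomorphic and equals one at $G=0$. By the Schwarz lemma it stays within $1/2$ of one on a fixed smaller ball. Let $\mathcal R_m$ be its principal logarithm there.

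For real $G$, the map $t\mapsto T\Lambda(tG)+\mathcal R_m(tG)$ is a continuous logarithm of a positive function and vanishes at zero. It is therefore real. Dividing by $T$ and letting $m\to\infty$ shows that $\Lambda(G)$, and hence $\mathcal R_m(G)$, is real. Finally, differentiation gives $\mathbb ES_m(u)=TD\Lambda(0)[u]+O(\|u\|_q)$, and (17) identifies the derivative. □

For real $G$, let $\mathbb Q_G$ be the probability with density proportional to $e^{S_m(G)}$.

**Corollary 4.3 (Normal approximation under a tilt).** *Fix $A\ge1$. Let $G,u$ be real, with $\|G\|_q\le\epsilon_0/2$, $\|u\|_q\le A$ and $D^2\Lambda(G)[u,u]\ge1/A$. Under $\mathbb Q_G$, the sum $S_m(u)$ has mean $TD\Lambda(G)[u]+O(1)$ and variance $TD^2\Lambda(G)[u,u]+O(1)$. For $T\ge T_0$, its standardized law is within $C/\sqrt T$ of $N(0,1)$ in Kolmogorov distance. In particular, every interval $\mathcal J$ satisfies*

$$\mathbb Q_G\{S_m(u)\in\mathcal J\}\le C(1+|\mathcal J|)/\sqrt T. \tag{19}$$

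*The constants may depend on $A$.*

*Proof.* Up to an additive constant, the cumulant generating function is $s\mapsto T\Lambda(G+su)+\mathcal R_m(G+su)$. This gives the first two moments. Its third derivative is $O(T)$ for complex $|s|\le\epsilon_0/(2A)$.

For $|t|\le c\sqrt T$, the standardized characteristic function is thus $\exp\{-t^2/2+O(|t|^3/\sqrt T)\}$. If $c$ is small, it differs from $e^{-t^2/2}$ by at most $C|t|^3e^{-t^2/4}/\sqrt T$. Esseen's smoothing inequality completes the proof. □

## 5 A comparison at a random boundary

In this section $a$ and $\psi$ are general real Borel functions. Fix $A\ge1$ and $0<\lambda_0\le\min\{1,\epsilon_0/(8A)\}$. Let $\mathcal I$ be $[0,1]$ or $[0,\infty)$. We assume the following.

- **(H1)** Each $\psi(x,\cdot)$ is convex and $C^2$ on $\mathcal I$, with $\psi(x,0)=\partial_\mu\psi(x,0)=0$.
- **(H2)** There is a Borel set $\mathcal U$ with $\rho(\mathcal U)\ge1/A$ such that $|a|\le Aq$ and $A^{-1}\mathbf 1_{\mathcal U}\le\partial_\mu^2\psi(\cdot,\mu)\le Aq$ for $0\le\mu\le1$.
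- **(H3)** With $G_\lambda=\lambda a-\psi(\cdot,\lambda)$, the function $\omega(\lambda)=\Lambda(G_\lambda)$ is $C^2$ on $[0,\lambda_0]$. It satisfies $|\omega''(\lambda)|\le\varepsilon+A\lambda$, where $0\le\varepsilon\le1/(8A^2)$.

Define

$$\Psi(\mu)=S_m(\psi(\cdot,\mu)),\qquad \mathsf t(z)=\inf_{0<\mu\in\mathcal I}\frac{z^2/2+\Psi(\mu)}\mu,\qquad e_\lambda=2\int_0^1t\,\partial^2_\mu\psi(\cdot,t\lambda)\,dt.$$

When $\psi=\mu^2e/2$ and $\mathcal I=[0,\infty)$, we have $\mathsf t(z)=z\sqrt{S_m(e)}$ and $e_\lambda=e$.

For a sufficiently large constant $C_1$, the event

$$\mathcal G=\{S_m(\mathbf 1_{\mathcal U})\ge T/(2A),\ S_m(q)\le C_1T\}\quad\text{satisfies}\quad\mathbb P(\mathcal G^c)\le Ce^{-c_1T}. \tag{20}$$

Indeed, apply Markov's inequality and (18) with $G=\epsilon_0q$ and with $G=-s\mathbf 1_{\mathcal U}$. In the second case take a small fixed $s>0$ and use $\Lambda(-s\mathbf 1_{\mathcal U})\le-s/A+Cs^2$.

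**Proposition 5.1 (Finite comparison).** *Assume (H1)–(H3), $T\ge T_0$ and $0<z\le c\sqrt T$. There is $\lambda\asymp z/\sqrt T$ with $z^2=\lambda^2T\{\rho(e_\lambda)+O(\lambda)\}$ such that, for every $|s|\le1$,*

$$\mathbb P\{S_m(a)+s>\mathsf t(z)\}=\overline\Phi(z)e^{T\omega(\lambda)}\left\{1+O\Big(\frac{1+z}{\sqrt T}+\sqrt T|\omega'(\lambda)|+\varepsilon\Big)\right\}. \tag{21}$$

*The same formula holds for any event that agrees with this one on $\mathcal G$. The constants depend only on $A$, $\lambda_0$ and the model.*

*Proof.* **Choice of the tilt.** By (H2), $\lambda\mapsto G_\lambda$ is $C^1$ in $\mathcal Q$. Put $u=G_\lambda/\lambda$. Then $\|u\|_q\le2A$ and $\|e_\lambda\|_q\le A$. Integration by parts gives

$$e_\lambda=2\{\lambda\partial_\mu\psi(\cdot,\lambda)-\psi(\cdot,\lambda)\}/\lambda^2,\qquad \partial_\lambda G_\lambda=u-\lambda e_\lambda/2.$$

The function $v(\lambda)=D\Lambda(G_\lambda)[e_\lambda]=\rho(e_\lambda)+O(\lambda)$ is continuous for $\lambda>0$. For small $\lambda$ it lies in $[1/(2A^2),C]$. By the intermediate value theorem we can choose $\lambda\asymp z/\sqrt T$ with $\lambda^2Tv(\lambda)=z^2$. Fix this $\lambda$, and write $v=v(\lambda)$ and $\mathbb Q=\mathbb Q_{G_\lambda}$.

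The chain rule gives $D\Lambda(G_\lambda)[u]=\omega'(\lambda)+\lambda v/2$. Expanding $0=\Lambda(G_\lambda-\lambda u)$ to second order therefore yields

$$D^2\Lambda(G_\lambda)[u,u]=v+\frac{2\{\lambda\omega'(\lambda)-\omega(\lambda)\}}{\lambda^2}+O(\lambda).$$

Since $\omega(0)=0$, the fraction has modulus at most $\varepsilon+A\lambda$. For small $c$, the left side is thus at least $1/(4A^2)$.

Set

$$J(\mu)=\frac{z^2/2+\Psi(\mu)}\mu,\qquad U=S_m(a)+s-J(\lambda)=S_m(u)+s-\frac{z^2}{2\lambda}.$$

Corollary 4.3 gives

$$\mathbb E^{\mathbb Q}U=T\omega'(\lambda)+O(1),\qquad \sigma^2:=\operatorname{Var}^{\mathbb Q}U=Tv\{1+O(\varepsilon+\lambda+T^{-1})\}\asymp T. \tag{22}$$

Let $\mathsf D=J(\lambda)-\mathsf t(z)\ge0$. The event in (21) is $\{U>-\mathsf D\}$. Since $\mathcal R_m(G_\lambda)=O(\lambda)$,

$$\frac{d\mathbb P}{d\mathbb Q}=e^{T\omega(\lambda)-z^2/2+O(\lambda)}e^{-\lambda U}, \tag{23}$$

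where the $O(\lambda)$ term is deterministic.

**The linear boundary.** Let $\varphi$ be the standard normal density and put

$$I(y)=e^{y^2/2}\overline\Phi(y)=\int_0^\infty e^{-yt}\varphi(t)\,dt.$$

For $y\ge0$ we have $I(y)\asymp(1+y)^{-1}$ and $|I'(y)|\le C(1+y)^{-2}$. The function $t\mapsto e^{-\lambda t}\mathbf 1_{\{t>0\}}$ has total variation two. With $t_0=\mathbb E^{\mathbb Q}U/\sigma$, Corollary 4.3 gives

$$\mathbb E^{\mathbb Q}[e^{-\lambda U};U>0]=\int_0^\infty e^{-\lambda\sigma t}\varphi(t-t_0)\,dt+O(T^{-1/2}).$$

Both the supremum norm and the $L^1$ norm of $\varphi(\cdot-t_0)-\varphi$ are $O(|t_0|)$. The integral is therefore $I(\lambda\sigma)\{1+O(|t_0|)\}$. Using (22) and $\lambda^2Tv=z^2$, we obtain

$$\mathbb E^{\mathbb Q}[e^{-\lambda U};U>0]=I(z)\left\{1+O\Big(\frac{1+z}{\sqrt T}+\sqrt T|\omega'(\lambda)|+\varepsilon\Big)\right\}. \tag{24}$$

**Distance to the true boundary.** Put $\Upsilon=\{S_m(e_\lambda)-Tv\}/\sqrt T$ and $\Theta(\mu)=2\int_0^\mu t\Psi''(t)\,dt$. Then $\Theta$ is nondecreasing, and

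$$J'(\mu)=\frac{\Theta(\mu)-z^2}{2\mu^2},\qquad \Theta(\lambda)-z^2=\lambda^2\sqrt T\,\Upsilon.$$

On $\mathcal G$ we have $\Psi''\asymp T$ on $[0,1]$. For small $c$, the equation $\Theta(\hat\mu)=z^2$ thus has a solution $\hat\mu\in(0,1)$. It satisfies $\hat\mu\asymp\lambda$ and minimizes $J$.

The lower bound on $\Psi''$ gives $|\lambda-\hat\mu|\le C\lambda|\Upsilon|/\sqrt T$. Between $\lambda$ and $\hat\mu$, monotonicity of $\Theta$ gives $|J'|\le C\sqrt T|\Upsilon|$. Hence

$$\mathsf D\le C_2\lambda\Upsilon^2,\qquad |\Upsilon|\le C_2\sqrt T\qquad\text{on }\mathcal G. \tag{25}$$

**The strip between the boundaries.** For an integer $0\le j\le C_2\sqrt T$, use the second tilt $G'=G_\lambda\pm c_2jT^{-1/2}e_\lambda$. If the fixed constant $c_2$ is small, then $\|G'\|_q\le\epsilon_0/2$ and $D^2\Lambda(G')[u,u]\ge1/(8A^2)$. By (18) and the definition of $v$,

$$\frac{d\mathbb Q}{d\mathbb Q_{G'}}=\exp\{\mp c_2j\Upsilon+O(c_2^2j^2+1)\}.$$

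After a further reduction of $c_2$, this is at most $Ce^{-c_2j^2/2}$ on $\{\pm\Upsilon\ge j\}$. Applying (19) under $\mathbb Q_{G'}$ gives

$$\mathbb Q\{|\Upsilon|\ge j,\ U\in\mathcal J\}\le Ce^{-c_2j^2/2}(1+|\mathcal J|)/\sqrt T.$$

Split according to $j\le|\Upsilon|<j+1$ and use (25). For small $c$, and hence small $\lambda$,

$$\mathbb E^{\mathbb Q}[e^{-\lambda U};-\mathsf D<U\le0,\ \mathcal G]\le\frac C{\sqrt T}\sum_{j\ge0}(j+1)^2e^{C_2\lambda^2(j+1)^2-c_2j^2/2}\le\frac C{\sqrt T}. \tag{26}$$

Relative to $I(z)$, this is $O((1+z)/\sqrt T)$.

Finally, $|\omega(\lambda)|\le C\lambda$. Reducing $c$ once more gives $\overline\Phi(z)e^{T\omega(\lambda)}\ge e^{-c_1T/2}/\{C(1+z)\}$. By (20), any change of the event on $\mathcal G^c$ has relative size $O((1+z)/\sqrt T)$. Combining this with (23), (24) and (26) proves both assertions. □

## 6 The trajectory statistics

We apply Proposition 5.1 to $(a,\mu^2e^+/2)$ and $(a,\mu^2e^\circ/2)$ on $[0,\infty)$, with $a$ as in (3). We also apply it to $(a^\star,\psi^\star)$ on $[0,1]$. Denote the corresponding exponents by $\omega^+$, $\omega^\circ$ and $\omega^\star$.

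**Lemma 6.1 (The three exponents).** *All three pairs satisfy (H1) and (H2) with a fixed $A$. For a fixed $\lambda_0>0$, $\omega^\star=0$ on $[0,\lambda_0]$. Moreover $|\rho(a)|\le C\eta^2$, and for complex $|\lambda|<2\lambda_0$,*

$$\omega^\circ(\lambda)=\rho(a)\lambda+O(\eta^2|\lambda|^2),\qquad \omega^+(\lambda)=\rho(a)\lambda+\eta\lambda^3\Gamma(\lambda)+O(\eta^2|\lambda|^2). \tag{27}$$

*The remainders and $\Gamma$ are holomorphic, $|\Gamma|\le C$, and $\Gamma(0)=-\frac12\delta^2\rho(H[g,g])$.*

*Proof.* Condition (H1) is immediate. Since $h$ is nonconstant, so is $f_0$. By (P) there is a fixed ball $\mathcal U$ on which $|g|\ge c$ for all small $\eta$. Lemma 4.1 bounds $\rho(\mathcal U)$ from below. Conditions $|a|\le Cq$ and $c\mathbf 1_{\mathcal U}\le e^\diamond\le Cq$ now follow from (P). Taylor's formula and (12) give $|a^\star|\le Cq$.

Put $\mathsf d=f(X_1)-f(x)$. Then $\eta\,\partial_\mu^2\psi^\star$ is the variance of $\mathsf d$ under the law with density proportional to $e^{-\mu\mathsf d}$. Write $\mathbb E^\mu$ for expectation under this law. For $|\mu|\le1$ and small fixed $c'$, Jensen's inequality and (12) give

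$$\exp(c'\mathbb E^\mu\Xi^2)\le\frac{\mathbb E_xe^{c'\Xi^2-\mu\mathsf d}}{\mathbb E_xe^{-\mu\mathsf d}}\le e^{C(1+|x|)}.$$

Thus $\mathbb E^\mu\mathsf d^2\le C\eta^2|x|^2+C\eta\,\mathbb E^\mu\Xi^2\le C\eta q(x)$.

For $x\in\mathcal U$ we have $\mathsf d=\sqrt{\eta\delta}\,g\cdot\xi_1+O(\eta\Xi^2)$, and the tilting density is $1+O(\sqrt\eta\,e^{C\Xi})$. The tilted variance is therefore $\eta\delta|g|^2+O(\eta^{3/2})\ge c\eta$. This completes (H2).

The second identity in (18) can be written as

$$(e^{\eta\Lambda(G)}-1)\,\nu_G(F)=\nu_G(P_GF-F). \tag{28}$$

For $F=F_\lambda$ or $F^\circ_\lambda$ we have $\|F-\mathbf 1\|_V\le C|\lambda|$. Hence $\nu_G(F)=1+O(|\lambda|)$ for each of the three choices of $G_\lambda$.

In the exact case, (5) gives $e^{\eta G_\lambda}=F_\lambda/PF_\lambda$. So $P_{G_\lambda}F_\lambda=F_\lambda$, and $\omega^\star=0$.

In the other two cases, insert (13) and (14) into (28) and take logarithms. This gives

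$$|\omega^\circ(\lambda)|+|\omega^+(\lambda)-\eta\lambda^3\Gamma(\lambda)|\le C\eta^2|\lambda|,\qquad \Gamma(\lambda)=-\frac{\delta^2}2\,\frac{\nu_{G_\lambda^+}(F_\lambda H[g,g])}{\nu_{G_\lambda^+}(F_\lambda)}.$$

Both functions inside the moduli are holomorphic on a fixed disc. Their derivative at zero is $D\Lambda(0)[a]=\rho(a)$. Cauchy's estimates prove the remaining assertions. □

Put $v_\eta=\delta\rho(|g|^2)$, which is bounded above and away from zero. Define the bias coefficient, the skewness coefficient and the error scale by

$$\mathsf b_\eta=\frac{\rho(a)}{\eta^2\sqrt{v_\eta}},\qquad \mathsf s_\eta=-\frac{\delta^2\rho(H[g,g])}{2v_\eta^{3/2}},\qquad \mathcal E_z=\frac{1+z}{\sqrt T}+\eta^2\sqrt T .$$

Both coefficients are bounded uniformly in $\eta$.

**Theorem 6.2 (Finite-sample tail expansions).** *Under Assumptions 2.1 and 2.2, let $\eta\le\eta_0$, $T\ge T_0$ and $0\le z\le c\sqrt T$. Then*

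$$\frac{\mathbb P(\pm W^\star>z)}{\overline\Phi(z)}=1+O\Big(\frac{1+z}{\sqrt T}\Big). \tag{29}$$

*If $(1+z)\eta^2\sqrt T\le1$, then*

$$\frac{\mathbb P(\pm W^\circ>z)}{\overline\Phi(z)}=\exp\{\pm\mathsf b_\eta z\eta^2\sqrt T\}\,\{1+O(\mathcal E_z)\}. \tag{30}$$

*If in addition $\eta z^3\le\sqrt T$, then*

$$\frac{\mathbb P(\pm W^+>z)}{\overline\Phi(z)}=\exp\Big\{\pm\mathsf b_\eta z\eta^2\sqrt T\pm\mathsf s_\eta\frac{\eta z^3}{\sqrt T}\Big\}\,\{1+O(\mathcal E_z)\}. \tag{31}$$

*Proof.* Replacing $h$ by $-h$ changes the signs of the three statistics and of $\mathsf b_\eta,\mathsf s_\eta$. It therefore suffices to treat upper tails. By right continuity we may also assume $z>0$.

Since $\psi^\star\ge0$, the event $\{W^\star>z\}$ equals $\{S_m(a^\star)>\mathsf t(z)\}$. Proposition 5.1 with $\omega=0$ and $\varepsilon=0$ proves (29).

On $\mathcal G$, the event $\{W^\diamond>z\}$ agrees with $\{S_m(a)>\mathsf t(z)\}$. By (27) and Cauchy's estimates, (H3) holds with $\varepsilon=C\eta^2$. The arithmetic–geometric mean inequality gives $\eta\le\mathcal E_z$. Since $\rho(e^\diamond)=v_\eta+O(\eta)$, the tilt satisfies

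$$\lambda=z(Tv_\eta)^{-1/2}\{1+O(\mathcal E_z)\}.$$

Also $\eta^2z^2=(z\eta^2\sqrt T)(z/\sqrt T)\le\mathcal E_z$. Substitution in (27) shows that $T\omega^\diamond(\lambda)$ equals the exponent in (30) or (31), up to $O(\mathcal E_z)$.

For $\omega^\circ$ we have $\sqrt T|\omega'(\lambda)|\le C\eta^2\sqrt T$. For $\omega^+$ there is an additional term $C\eta z^2/\sqrt T$. When $\eta z^3\le\sqrt T$,

$$(\eta z^2/\sqrt T)^2\le\eta z/\sqrt T\le\mathcal E_z^2 .$$

Now (21) gives (30) and (31). □

For example, if $T\asymp\eta^{-2}$, the tail ratio of $W^\circ$ is $1+O((1+z)\eta)$ throughout $0\le z\le c/\eta$.

## 7 Computable centers and normalizers

Condition (2) gives a known polynomial bound on $\mathbb E|Z(x,\zeta)|^4$. The following result therefore applies.

**(O)** [Sun26b, Theorems 8.1 and 8.5, Corollary 9.1]. Suppose Assumption 2.1 holds and the fourth moments of the noise have known polynomial bounds. Given $n$ states of norm at most $R$ and $\epsilon,p\in(0,1)$, a terminating algorithm estimates $b$, $\Sigma$, $\nabla f$ and $\mathcal A_2f$ at these states. With conditional probability at least $1-p$, it flags no failure and all errors are at most $\epsilon$. Its oracle count is at most $n$ times a fixed polynomial in $1+R$, $\epsilon^{-1}$ and $\log(1/p)$.

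Below, $R=\max_{k<m}|X_k|$. Whenever a subroutine flags failure, we return fixed admissible outputs and pass on the flag.

### 7.1 The half-step energy

We adapt the finite-difference construction of [Sun26b, Section 9.3]. Evaluate $h$ and $\mathcal A_2f$ along the trajectory to accuracies $\eta e_a$ and $e_a$, with failure budget $p/2$. Let $\widehat H_m$ be the resulting average of $h+\eta\mathcal A_2f$. It satisfies the first bound in (7).

For $0<t<1$, use the remaining budget to estimate $b$ and $\Sigma$ at each $X_k$ to accuracy $t$. Also estimate $g$ to accuracy $t^3$ at $X_k$ and at its shifts by $t$ and $2t$ in each coordinate direction. First and second forward differences then give $H$ and $\nabla\Delta f=\sum_j\partial_j^2g$ with error $Ct$, by the bounds on $D^3f$ and $D^4f$.

Both energies in (4) are polynomials in $(g,H,\nabla\Delta f,b,\Sigma)$. The error in either energy is thus at most $t$ times a known polynomial in $1+R$. Choose $t$ to make this at most $\beta^2$, and call the computed average $\widetilde E$.

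Return $\widehat E_m^\diamond=\widetilde E$ if $\widetilde E\ge2\beta$. Otherwise return one and flag failure. If $\bar e^\diamond_m\ge3\beta$ and the subroutines succeed, the test is passed and (7) holds. The reciprocal of every tolerance is polynomial in $1+R$, $\beta^{-1}$ and $e_a^{-1}$, which gives the stated sample count.

### 7.2 The exact one-step quantities

Let $M(x,\mu)=\mathbb E_xe^{-\mu\mathsf d}$ and $\chi(x,\mu)=\mu^{-1}\log M(x,\mu)$, extended continuously at $\mu=0$. Then

$$\eta a^\star(x)=-\chi(x,0),\qquad \eta\psi^\star(x,\mu)=\mu\{\chi(x,\mu)-\chi(x,0)\}.$$

It is enough to estimate each $\chi(X_k,\cdot)$ uniformly on $[-1,1]$ within $\beta/(4m)$, and each of $h(X_k)$ and $L_\eta f(X_k)$ within $\beta/(4T)$. Indeed, substitute these estimates in the averages of $h-L_\eta f+a^\star$ and $\psi^\star$, and take the positive part of the latter. The outputs satisfy (8).

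The upper variance bound in Lemma 6.1 shows that $\chi(x,\cdot)$ has a known Lipschitz constant $C\eta q(x)$. For a known integer $n$, it therefore suffices to estimate $\chi$ within $\beta/(8m)$ on the grid $\{\pm j/n:1\le j\le n\}$. By (12), for a known $C$,

$$M(X_k,\mu)\ge e^{-C(1+R)},\qquad \mathbb E_{X_k}e^{-2\mu\mathsf d}\le e^{C(1+R)}.$$

Hence it is enough to estimate $M$ on the grid within $\epsilon=\beta e^{-C(1+R)}/(16mn)$.

Simulate independent steps of (1) from each $X_k$. Chebyshev's inequality and a union bound give a finite sample size for which all the sample means of $e^{-\mu\mathsf d}$ have error at most $\epsilon/2$, with probability at least $1-p/2$.

Condition on these draws. Each increment $\mathsf d$ is a line integral of $g$, whose Lipschitz constant is known. Riemann sums and (O) evaluate all the increments accurately enough to change each exponential by at most $\epsilon/2$. The differences of Section 7.1 supply $L_\eta f(X_k)$. Allocating the remaining budget $p/2$ to these calls proves (8).

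### 7.3 Completion of the sufficiency proof

*Proof of Theorem 2.3, sufficiency.* Let $\diamond\in\{+,\circ\}$, and suppose for now only that (9) holds and $r\le c\sqrt T$ with $c$ small. On $\mathcal G$, the average $\bar e_m^\diamond$ is bounded below by a positive constant, which eventually exceeds $3\beta$. Outside an event of probability at most $p'=p+Ce^{-c_1T}=o(\overline\Phi(r))$, no failure is flagged and

$$\widehat W^\diamond=\frac{W^\diamond+\Delta_1}{\sqrt{1+\Delta_2}},\qquad |\Delta_1|\le C\eta\sqrt T\,e_a,\qquad|\Delta_2|\le\beta.$$

By (9), there is a deterministic $\tau=o(1/r)$ such that, for $0\le z\le r$,

$$\mathbb P(\pm W^\diamond>z+\tau)-p'\le\mathbb P(\pm\widehat W^\diamond>z)\le\mathbb P(\pm W^\diamond>z-\tau)+p'. \tag{32}$$

The same holds with $W^\diamond$ and $\widehat W^\diamond$ interchanged.

Mills' bounds give $\overline\Phi(z\pm\tau)/\overline\Phi(z)\to1$ uniformly on $[0,r]$. Under the listed conditions, Theorem 6.2 shows that both tail ratios of $W^\diamond$ tend to one uniformly on $[0,r+1]$. Non-strict tails follow by left limits at positive thresholds. Zero and negative thresholds follow by taking the complement of the opposite tail. Thus (32) proves cases 1 and 2.

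On the event (8), for $z>0$,

$$\{S_m(a^\star)-2\beta>\mathsf t(z)\}\subset\{\widehat W^\star>z\}\subset\{S_m(a^\star)+2\beta>\mathsf t(z)\}. \tag{33}$$

Proposition 5.1 with $s=\pm2\beta$ bounds the relative error by $C(1+z)/\sqrt T+p/\overline\Phi(z)$. Letting $z\downarrow0$ and replacing $h$ by $-h$ completes case 3. Non-strict tails of the computed statistics follow as before. □

## 8 Examples and scope

### 8.1 A double well with state-dependent asymmetric noise

In dimension one let $\tilde b(x,\zeta)=-\zeta x+4\tanh x$, with $\zeta$ uniform on $\{1,2,4\}$. The drift $b(x)=-\frac73x+4\tanh x$ has an unstable equilibrium at zero. The noise $Z=(\frac73-\zeta)x$ is asymmetric and grows linearly in the state.

We have $x\tilde b(x,\zeta)\le-x^2/2+8$, so Assumptions 2.1 and 2.2 hold for any admissible $h$. Theorem 2.3 applies, although this model satisfies neither the drift condition nor the noise condition in Assumption 2.2 of [Sun26b].

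### 8.2 Necessity of the conditions

We use three models with $d=1$, $b(x)=-x$, $\delta=2$, $x_0=0$ and bounded state-independent noise. All three belong to the class of [Sun26b].

**Model I.** Take $Z=0$ and $h(x)=x$. Then $f=-x$, $a=a^\star=x$, $e^+=e^\circ=2$ and $\psi^\star=\mu^2$. The sum

$$S_m(a)=\sqrt{2\eta}\sum_{j=1}^m\{1-(1-\eta)^{m-j}\}\xi_j$$

is centered Gaussian. For $T\ge1$ its variance is at most $2T-2\{1-(1-\eta)^m\}\le2T-1$. Since $I$ is decreasing,

$$\mathbb P\{S_m(a)>z\sqrt{2T}\}\le\overline\Phi(z)e^{-z^2/(4T)}\qquad(z\ge0). \tag{34}$$

In the next two models, $f_\eta$ has uniformly bounded derivatives of every positive order, which converge locally uniformly as $\eta\to0$. Write $\mu_3=\mathbb EZ^3$. Taking the expansion in Lemma 3.2 one order further gives $Pf-f=\eta a+\eta^3\mathcal A_3f+O(\eta^4q^4)$, where

$$\mathcal A_3f=\tfrac16\big(-x^3f'''+3x^2f^{(4)}-3xf^{(5)}+f^{(6)}\big)+\tfrac\Sigma2\big(f^{(4)}-xf'''\big)+\tfrac{\mu_3}6f'''.$$

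The invariant law is that of $\sum_{k\ge0}(1-\eta)^k(\eta Z_k+\sqrt{2\eta}\,\xi_k)$. It converges to $\pi_0=N(0,1)$, with uniformly bounded moments. Gaussian integration by parts shows that each of the two parentheses in $\mathcal A_3f$ has $\pi_0$-mean zero. Since $\rho(Pf-f)=0$,

$$\eta^{-2}\rho(a)\to-\tfrac{\mu_3}6\pi_0(f_0'''),\qquad \rho(H[g,g])\to\pi_0\big(f_0''(f_0')^2\big). \tag{35}$$

Also $v_\eta$ has a positive limit.

**Model II.** Let $Z$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\Sigma=\mu_3=2$. Take $h=\sin$. The Ornstein–Uhlenbeck semigroup gives

$$f_\eta'(x)=-\int_0^1\cos(sx)\,e^{-(1+\eta)(1-s^2)/2}\,ds.$$

Hence $\pi_0(f_0''')=1/(3\sqrt e)$, while $f_0''(f_0')^2$ is odd. By (35), $\mathsf b_\eta$ has a nonzero limit and $\mathsf s_\eta\to0$.

**Model III.** Take $Z=0$ and $h(x)=(1-2x^2)e^{-x^2/2}$. Then $f=1-e^{-x^2/2}$, and

$$\pi_0\big(f''(f')^2\big)=\tfrac13\pi_0\big(x(f')^3\big)=\tfrac1{32}.$$

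By (35), $\mathsf b_\eta\to0$ and $\mathsf s_\eta$ has a nonzero limit.

*Proof of Theorem 2.3, necessity.* Suppose (C1) fails. Along a subsequence we may decrease the radius to $r=c'\sqrt T$, with $c'>0$ small and fixed. This preserves (9) and (10). In Model I, (32) or (33) gives

$$\mathbb P(\widehat W>r)\le\mathbb P\{S_m(a)>(r-o(1/r))\sqrt{2T}\}+o(\overline\Phi(r))$$

for each of the three statistics. By (34), the tail ratio has upper limit at most $e^{-c'^2/4}<1$. This contradiction proves (C1).

Now let $\diamond\in\{+,\circ\}$. The interchanged form of (32) shows that the tail ratios of $W^\diamond$ tend to one uniformly on $[0,r/2]$ in every model.

In Model II, apply Corollary 4.3 with $G=0$ and $u=a$. This is permitted because

$$D^2\Lambda(0)[a,a]=\rho(e^\circ)+(\omega^\circ)''(0)\ge c.$$

It gives $\mathbb P\{S_m(a)>0\}=\Phi(T\rho(a)/\sigma)+o(1)$, with $\sigma\asymp\sqrt T$. The left side must tend to $1/2$, and $|\rho(a)|\asymp\eta^2$. Hence $\eta^2\sqrt T\to0$, and so $\mathcal E_r\to0$.

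Put $\varrho(z)=z\eta^2\sqrt T$ for $W^\circ$, and $\varrho(z)=\max\{z\eta^2\sqrt T,\eta z^3/\sqrt T\}$ for $W^+$. Suppose $\varrho(r)\not\to0$. Since $\varrho(r/2)\ge\varrho(r)/8$, along a subsequence there are levels $z\le r/2$ at which $\varrho(z)$ equals a fixed number in $(0,1/2]$. On a further subsequence, the same term attains this value.

Use Model II if that term is $z\eta^2\sqrt T$, and Model III otherwise. The exponent in (30) or (31) then has a nonzero limit, while $\mathcal E_z\to0$. This contradicts the convergence of the tail ratio. Therefore $\varrho(r)\to0$, which gives the remaining conditions. □

### 8.3 The target and the limits of the theorem

As in [Sun26b], the target is the modified diffusion mean $\theta_\eta$, and both $d$ and $\delta$ are fixed. Necessity refers to the three stated statistics and to validity over the whole class. A particular model may allow more when $\mathsf b_\eta$ or $\mathsf s_\eta$ vanishes. Assumption 2.2 excludes heavy tails and unbounded multiplicative noise such as $Z=x\zeta$ with Gaussian $\zeta$.

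For the signed root we prove termination, but not a polynomial sample count. Also, $\theta_\eta=h-L_\eta f$, so sufficiently accurate auxiliary computation in this access model determines the target without the trajectory. The results describe the laws of the statistics and make no claim of optimal computational cost.
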